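# A short proof of the approximation theorem for scattering neural operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furuya and Wang proved that the map from a small contrast to its far-field pattern is uniformly approximated by ReQU neural operators of bounded width and logarithmic depth. We give a short proof that involves no iteration. The map is weakly continuous, so it is close to a finite sum of neurons, and these neurons fit side by side into one channel. Two hidden layers, of widths four and one, therefore suffice for every accuracy and all orthonormal bases. The original proof also specifies the rank through the truncation errors of the kernels. We recover this additional information by an independent argument consisting of one recursive inequality and one explicit layer.

## 1 Introduction

A neural operator maps functions to functions by alternating pointwise nonlinearities with integral operators. Its size is described by its depth, its number of channels, and the rank of its integral operators. For acoustic scattering by an inhomogeneous medium, Furuya and Wang [4, Theorem 4.1] showed that the far-field map can be approximated within $\epsilon$ with depth $O(\log\epsilon^{-1})$, boundedly many channels, and a rank at which three truncation errors are $O(\epsilon)$. The purpose of this note is to simplify the proof of their theorem.

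### 1.1 Related works

The only earlier proof known to us is that of [4], which adapts the method of Furuya, Taniguchi and Okuda [3]. It compares the exact Picard iteration with a truncated one. This requires a ball invariant under both iterations, four perturbation and Lipschitz estimates, and a telescoping sum of mixed compositions. A representation theorem for polynomials [10] then turns the truncated iteration into a network. The recent work [8] on the Dirichlet-to-Neumann map also proceeds by iteration and telescoping.

Our tools have well-known origins. The Stone–Weierstrass theorem was applied to neural networks in [6]; see [11] for the standard devices involving exponentials and convolutions. Indexing neurons by a continuous variable is an idea found in Le Roux and Bengio [9]. The closest result to our first construction is due to Guss and Salakhutdinov [5], who proved that two integral layers with unrestricted kernels are universal on compact sets of continuous functions. Universality with finite-rank kernels is treated in [2].

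Our second construction is the Born iteration, as in [4]. Its interpretation as a network appears already in [7]. We write it for the contrast source [1] and use the product formula of [10]. No theorem from any of these papers is needed below.

### 1.2 Our results and contributions

We prove the theorem of [4] with depth two and five hidden channels in total. The only fact about scattering that enters is the weak continuity of the far-field map. There is no iteration to analyze, no error to propagate through the layers, and no need to carry the contrast along the network.

This argument gives no upper bound on the rank, and so says nothing about the number of parameters. The statement in [4] contains no such bound either, but its proof shows that *any* rank with sufficiently small truncation errors will do. So that nothing is lost, we prove this refinement as well. Comparing each layer directly with the true solution removes the invariant ball, the second iteration and the telescoping sum.

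Section 2 describes the far-field map, and Section 3 the architecture. Section 4 contains the statements and the two proofs, which can be read independently.

## 2 Scattering problem

Fix a bounded smooth domain $D\subset\mathbb R^d$, $d=2,3$, numbers $k,Q>0$, and an incident field $f=u^{\rm inc}\in L^2(D;\mathbb C)$. We identify $\mathbb C$ with $\mathbb R^2$. Unmarked norms are $L^2$ norms or operator norms. The contrasts range over

$$X:=\{q\in L^2(D;\mathbb C): |q|\le Q \text{ a.e.}\}.$$

This set contains the class used in [4], where sign conditions are also imposed.

Let $\Phi(x,y)=\frac{\mathbf i}{4}H_0^{(1)}(k|x-y|)$ if $d=2$, and $\Phi(x,y)=e^{\mathbf ik|x-y|}/(4\pi|x-y|)$ if $d=3$. For $x\in D$ and $\hat x\in\mathbb S^{d-1}$, put

$$Vv(x):=k^2\int_D\Phi(x,y)v(y)\,dy,\qquad Ev(\hat x):=c_d\int_De^{-\mathbf ik\hat x\cdot y}v(y)\,dy,$$

where $c_2=e^{\mathbf i\pi/4}\sqrt{k^3/(8\pi)}$ and $c_3=k^2/(4\pi)$. Both kernels are square integrable. Hence $V$ and $E$ are Hilbert–Schmidt, and in particular compact.

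**Assumption 2.1.** $\rho:=k^2Q\|\Phi\|_{L^2(D\times D)}<1$.

This is the hypothesis of [4], and we assume it throughout. It gives $Q\|V\|\le\rho$. For each $q\in X$, the Lippmann–Schwinger equation

$$u_q=f+V(qu_q)\tag{1}$$

therefore has a unique solution in $L^2(D;\mathbb C)$. It satisfies $\|u_q\|\le R$, where $R$ is any fixed number with $R\ge\|f\|/(1-\rho)$. The radius $R$ of [4] is such a number. The far-field map is

$$F(q):=E(qu_q)\in L^2(\mathbb S^{d-1};\mathbb C).$$

**Proposition 2.1.** *With the weak topology of $L^2$, the set $X$ is compact, and $F$ is continuous from $X$ into $L^2(\mathbb S^{d-1};\mathbb C)$ with its norm.*

*Proof.* As a closed bounded convex subset of a separable Hilbert space, $X$ is weakly compact and metrizable. Let $q_j\rightharpoonup q$ in $X$ and set $r_j:=(q_j-q)u_q$. This sequence is bounded in $L^2$, and $\int_D r_jg\to0$ for every bounded $g$, because $u_qg\in L^2$. Thus $r_j\rightharpoonup0$, and compactness gives $\|Vr_j\|\to0$ and $\|Er_j\|\to0$. Now write

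$$q_ju_{q_j}-qu_q=q_j(u_{q_j}-u_q)+r_j.$$

Applying $V$ and using (1), we get $(1-\rho)\|u_{q_j}-u_q\|\le\|Vr_j\|\to0$. Applying $E$ then gives $F(q_j)\to F(q)$. □

## 3 Neural operators for the scattering problem

### 3.1 Motivation

A channel of a neural operator is a function on $D$, and the activation acts on each of its values separately. A step function with $J$ steps thus behaves like $J$ ordinary neurons, however large $J$ is. The architecture only offers finite basis expansions, so the step functions must be truncated. This is harmless for a Lipschitz nonlinearity, and two ReQU layers produce one.

### 3.2 Definition of neural operators

Let $(\varphi_n)$ and $(\psi_n)$ be arbitrary orthonormal bases of $L^2(D;\mathbb R)$ and $L^2(\mathbb S^{d-1};\mathbb R)$. We number them so that the nested index sets of [4] are $\{1,\dots,N\}$. Let $P_N$ and $\Pi_N$ be the orthogonal projections onto the spans of the first $N$ elements, acting componentwise on vector-valued functions.

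**Definition 3.1** ([4, Definition 3.1]). *A neural operator with activation $\sigma$, depth $L$, widths $d_1,\dots,d_L$ and rank $N$ is a map $G$ given by $\hat u^{(0)}=q$ and*

$$\hat u^{(\ell+1)}=\sigma\big(W^{(\ell)}\hat u^{(\ell)}+K^{(\ell)}\hat u^{(\ell)}+b^{(\ell)}\big)\quad(0\le\ell<L),\qquad G(q)=K^{(L)}\hat u^{(L)}+b^{(L)}.$$

*Here $d_0=d_{L+1}=2$, and $\sigma$ acts componentwise. For $\ell<L$,*

$$K^{(\ell)}u=\sum_{m,n\le N}\Big(\int_D\varphi_m\,C^{(\ell)}_{n,m}u\,dy\Big)\varphi_n,\qquad b^{(\ell)}=\sum_{n\le N}c_n^{(\ell)}\varphi_n,$$

*with $W^{(\ell)},C_{n,m}^{(\ell)}\in\mathbb R^{d_{\ell+1}\times d_\ell}$ and $c_n^{(\ell)}\in\mathbb R^{d_{\ell+1}}$. For $\ell=L$, the same formulas hold with $\psi_n$ in place of $\varphi_n$.*

In [4] the matrices stand outside the integrals and all channels are taken to lie in $L^2$, in which case the two formulas agree. The networks below integrate only $L^2$ functions against the $\varphi_m$, whatever the bases are.

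If $A$ is a bounded real-linear operator between spaces of channels, then $P_NAP_N$ has the form of $K^{(\ell)}$. If $A$ is Hilbert–Schmidt, for instance of finite rank, Parseval's identity gives

$$\|P_NAP_N-A\|\le\|P_NAP_N-A\|_{\rm HS}\longrightarrow0.\tag{2}$$

The same statements hold for $\Pi_NAP_N$ in the output layer. In particular, with $V_N:=P_NVP_N$ and $E_N:=\Pi_NEP_N$,

$$\delta_N:=\|f-P_Nf\|+\|V-V_N\|_{\rm HS}+\|E-E_N\|_{\rm HS}\longrightarrow0.\tag{3}$$

Up to fixed factors, these three terms are the truncation errors $C_{\vec u^{\rm inc}}(N)$, $C_{\vec\Phi}(N)$ and $C_{\vec e}(N)$ of [4].

## 4 Quantitative approximation theorem

### 4.1 ReQU activation function

From now on $\sigma(t)=\max\{0,t\}^2$, so that

$$\sigma(t)+\sigma(-t)=t^2.\tag{4}$$

We also use the two bump functions

$$\tau(s,t):=\sigma(2s-s^2-t^2),\qquad\theta(t):=\tau(1,t)=\sigma(1-t^2).$$

Since $2s-s^2-t^2=1-(s-1)^2-t^2$, the function $\tau$ takes values in $[0,1]$ and is $C^1$ with compact support. It is therefore globally Lipschitz.

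### 4.2 Main result

The theorem to be proved is the following.

**Theorem 4.1** (Furuya–Wang). *Under Assumption 2.1, there is $C=C(d,k,D,Q,R)$ with the following property. For every $\epsilon\in(0,1)$, some ReQU neural operator $G$ satisfies*

$$\sup_{q\in X}\|F(q)-G(q)\|\le\epsilon,\tag{5}$$

*and its depth, widths and rank obey*

$$L\le C(1+\log\epsilon^{-1}),\qquad d_\ell\le C,\qquad\delta_N\le C\epsilon.$$

The depth bound is printed in [4] as $C\log\epsilon^{-1}$. The two forms are equivalent for $\epsilon\le1/2$. Near $\epsilon=1$ the additive constant is implicit there too, since the network has at least one hidden layer.

We prove the theorem in the following more precise form.

**Theorem 4.2.** *Let Assumption 2.1 hold.*

(a) *For every $\epsilon>0$ and all sufficiently large $N$, there is a ReQU neural operator of depth $2$, widths $(4,1)$ and rank $N$ that satisfies (5).*

(b) *Let $L,N\ge1$. Suppose that $P_N1=1$, or that constant vectors are admitted as additional biases. Then there is a ReQU neural operator $G$ of depth $L$, width $24$ and rank $N$ such that*

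$$\sup_{q\in X}\|F(q)-G(q)\|\le C_0(\rho^L+\delta_N),$$

*where $C_0\ge1$ depends only on $d,k,D,Q,R$.*

By (3), part (a) alone implies Theorem 4.1.

Part (b) recovers the choice of rank made in the proof in [4]. Indeed, (5) holds for any $N$ with $\delta_N\le\epsilon/(2C_0)$ and for $L=\lceil\log(2C_0/\epsilon)/\log(1/\rho)\rceil$. Any decay rate for $\delta_N$ thus gives a bound on the rank.

The proviso about constants in (b) is also used, tacitly, in [4]. There $q$ is passed from layer to layer by a ReQU network representing the identity. Such a network needs constant biases, since without them it would be positively homogeneous of degree at least two. Part (a) requires no proviso.

### 4.3 Proof of Theorem 4.2 (a)

**Step 1. A finite sum of neurons.** Write $\langle a,q\rangle=\operatorname{Re}\int_D\bar a\,q$. We claim that there are finitely many $a_j\in L^2(D;\mathbb C)$, $\beta_j\in\mathbb R$ and $y_j\in L^2(\mathbb S^{d-1};\mathbb C)$ such that

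$$\sup_{q\in X}\Big\|F(q)-\sum_{j=1}^J\theta(\langle a_j,q\rangle+\beta_j)\,y_j\Big\|\le\frac\epsilon2.\tag{6}$$

By Proposition 2.1, $F(X)$ is compact, so $\Pi_MF\to F$ uniformly on $X$ as $M\to\infty$. It suffices to approximate the $2M$ real coordinates of $\Pi_MF$, which belong to $C(X;\mathbb R)$.

The functions $q\mapsto e^{\langle a,q\rangle}$ span a subalgebra of $C(X;\mathbb R)$ that contains the constants and separates points. It is dense by the Stone–Weierstrass theorem. Moreover, a change of variable gives

$$e^t\int_{\mathbb R}\theta(s)e^{-s}\,ds=\int_{\mathbb R}\theta(t+s)e^{-s}\,ds.$$

The integral on the left is positive. The Riemann sums of the integral on the right converge uniformly for $t$ in bounded sets, because $\theta$ is continuous with compact support. Taking $t=\langle a,q\rangle$, which is bounded on $X$, proves the claim.

**Step 2. One channel holds all the neurons.** Partition $D$ into sets $D_1,\dots,D_J$ of positive measure, and define

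$$Aq:=\sum_j\langle a_j,q\rangle\mathbf 1_{D_j},\qquad\beta:=\sum_j\beta_j\mathbf 1_{D_j},\qquad Tg:=\sum_j\Big(\frac1{|D_j|}\int_{D_j}g\Big)y_j.$$

The operators $A$ and $T$ are bounded and have finite rank. The sum in (6) is exactly $T\tau(1,Aq+\beta)$.

**Step 3. Truncation.** Put $p:=P_N1$ and $h:=P_NAP_Nq+P_N\beta$. Define

$$\hat u^{(1)}:=\sigma\big((p,-p,h,-h)\big),\qquad\hat u^{(2)}:=\sigma\Big(2p-\sum_{i=1}^4\hat u^{(1)}_i\Big),\qquad G(q):=\Pi_NTP_N\hat u^{(2)}.$$

This is a neural operator of depth $2$, widths $(4,1)$ and rank $N$. By (4), $\hat u^{(2)}=\tau(p,h)$. Since $\tau$ is Lipschitz and bounded by $1$,

$$\|G(q)-T\tau(1,Aq+\beta)\|\le|D|^{1/2}\|\Pi_NTP_N-T\|+\|T\|\operatorname{Lip}(\tau)\big(\|p-1\|+\|h-Aq-\beta\|\big).$$

As $N\to\infty$, we have $P_N1\to1$ and $P_N\beta\to\beta$ in $L^2$. By (2) and the boundedness of $X$, the right-hand side therefore tends to zero uniformly in $q\in X$. Together with (6), this gives (5) for all large $N$. Part (a) and Theorem 4.1 are proved. □

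### 4.4 Proof of Theorem 4.2 (b)

For $q\in X$, define

$$v_0:=0,\qquad v_{\ell+1}:=q\,(P_Nf+V_Nv_\ell),\qquad G(q):=E_Nv_L.$$

**Step 1. The error.** The contrast source $v:=qu_q$ satisfies $v=q(f+Vv)$ and $\|v\|\le QR$. Subtracting the recursion gives

$$v-v_{\ell+1}=qV_N(v-v_\ell)+q\big(f-P_Nf+(V-V_N)v\big).$$

Since $Q\|V_N\|\le Q\|V\|\le\rho$, we obtain

$$\|v-v_{\ell+1}\|\le\rho\|v-v_\ell\|+Q(1+QR)\delta_N.$$

Iterating this inequality and writing $F(q)-G(q)=(E-E_N)v+E_N(v-v_L)$ yields the required bound

$$\|F(q)-G(q)\|\le QR\,\delta_N+\|E\|\Big(QR\rho^L+\frac{Q(1+QR)}{1-\rho}\,\delta_N\Big).$$

**Step 2. The layer.** For $q,w\in\mathbb C$, let $z(q,w)\in\mathbb R^{24}$ list the numbers

$$\sigma(\pm s\pm t),\qquad s\in\{\operatorname{Re}q,\operatorname{Im}q\},\quad t\in\{1,\operatorname{Re}w,\operatorname{Im}w\},$$

with all four choices of signs. Thus $z(q,w)=\sigma(Uq+U'w+\gamma)$ for fixed real matrices $U,U'$ and a fixed vector $\gamma$. By (4) and $4st=(s+t)^2-(s-t)^2$, each of the six products $st$ is a linear function of $z(q,w)$. Hence there are fixed real matrices $B,B'$ with

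$$Bz(q,w)=q,\qquad B'z(q,w)=qw.$$

Take the bias $b:=U'P_Nf+\gamma$, which is allowed by hypothesis, and set

$$\hat u^{(1)}:=\sigma(Uq+b),\qquad\hat u^{(\ell+1)}:=\sigma\big(UB\hat u^{(\ell)}+U'V_NB'\hat u^{(\ell)}+b\big)\quad(1\le\ell<L).$$

These are layers of rank $N$, because $P_N$ commutes with constant matrices. By induction, $\hat u^{(\ell)}=z(q,P_Nf+V_Nv_{\ell-1})$, so that $B\hat u^{(\ell)}=q$ and $B'\hat u^{(\ell)}=v_\ell$. The output layer $E_NB'\hat u^{(L)}$ therefore equals $G(q)$. □
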